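# The Cost of Committing to Virtual Capacities on a Network with Smooth Demand

Claude

*Autonomous unpublished manuscript*

Airlines commonly fix a virtual capacity for each flight leg and then control sales as if these capacities were physical. Karaesmen and van Ryzin (2004) formalized this practice as a two-stage approximation of the joint overbooking and capacity control problem. We bound what the approximation loses. We assume Poisson demand, no-shows at the end of the reservation period, and a smoothness condition with a constant \(K\). The condition holds for dynamic pricing with linear, exponential or logit demand, and for random fares with hazard rate at least \(1/K\). It fails for finitely many fixed fares. Under these assumptions, for any network and any nondecreasing overbooking cost, the joint optimum lies between the maximum and the soft maximum of the two-stage objective. Commitment costs at most \(K(1+\log(1+d))\) for a leg with potential demand \(d\). With \(m\) legs, binomial no-shows, expected penalties above the bid prices, and demand and capacity scaled by \(k\), it costs at most \((1/4+o(1))Km\log k\), and the constant \(1/4\) is sharp. We also turn solutions of static optimization problems into explicit policies with logarithmic loss. One of them applies to every nondecreasing overbooking cost, including product-specific no-shows and denied boarding by itinerary.

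## 1. Introduction

An airline must decide how many reservations to take on each flight and on what terms to sell them. These decisions are usually made by separate models. An overbooking model sets a virtual capacity for each leg, and a pricing or capacity control model maximizes revenue within those limits.

Karaesmen and van Ryzin (2004) gave this arrangement a precise form. Let \(R(u)\) be the best expected revenue under virtual capacities \(u\), and let \(C(u)\) be the expected overbooking cost if they sell out. The two-stage method maximizes \(R(u)-C(u)\), and we denote its value by \(\nu\). Those authors showed that a policy based on a deterministic program is asymptotically optimal relative to \(\nu\). They did not bound the distance from \(\nu\) to the optimal value \(\nu^{**}\) of the joint problem. That distance determines whether the two decisions should be separated at all.

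One might expect it to be large. When sales are of order \(k\), they fluctuate by order \(\sqrt k\), and a committed airline cannot adapt its limits to these fluctuations. With fixed fares the loss can indeed be of order \(\sqrt k\).

We show that the loss is only logarithmic when revenue depends smoothly on the sales rates. We work with Poisson demand and, like Karaesmen and van Ryzin, place all cancellations at the end of the reservation period. For a single product, our smoothness condition says that marginal revenue falls by at most \(K\) when the sales rate is multiplied by \(e\). Our main result is

\[
\sup_u\,\{R(u)-C(u)\}\;\le\;\nu^{**}\;\le\;K\log\sum_u e^{(R(u)-C(u))/K}.
\]

It holds at every scale, on every network, with time-varying demand. The cost must be nondecreasing, but it need not be convex or separable, and no nondegeneracy condition is required.

The idea of the proof is simple. Take any joint policy, and draw the virtual capacities at time zero from the distribution of its final leg loads. Then sell according to that policy *conditioned* on ending at the loads drawn. Averaged over the draw, the planned sales have their original distribution, so the expected overbooking cost does not change. Conditioning perturbs the sales rates, which loses revenue. The loss is at most \(K\) times the entropy of the final loads.

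The same method gives upper bounds when the cost is not convex, as happens with product-specific no-shows. We use it to show that partitioned booking limits from a static problem, sold by a closed-form rule, have logarithmic loss per product for every nondecreasing cost. For convex Lipschitz costs of the leg loads, we give a feedback policy whose bound does not involve the number of products.

Section 2 discusses related work and Section 3 presents the models. Section 4 proves the main result, and Section 5 applies it to special cases. Section 6 gives the feedback policy. Section 7 finds the sharp constant for binomial no-shows, and Section 8 concludes.

## 2. Literature review

Subramanian et al. (1999) analyze joint overbooking and seat allocation on one leg. For networks, Karaesmen and van Ryzin (2004) propose the two-stage method, and Erdelyi and Topaloglu (2010) a decomposition by legs. Kunnumkal et al. (2012) and Dai et al. (2019) give policies with guarantees on the \(\sqrt k\) scale, the latter allowing cancellations during the reservation period. Freund and Zhao (2023) obtain bounded loss on a single leg with class-dependent no-shows. These papers treat finitely many fixed fares, so our assumptions and theirs are not nested. We know of no earlier logarithmic guarantee for network overbooking with a general cost, and no earlier logarithmic bound on \(\nu^{**}-\nu\).

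Our demand model is that of Gallego and van Ryzin (1994, 1997). It also covers continuously distributed fares, as in Talluri and van Ryzin (1998). Without overbooking, logarithmic loss is known for network pricing (Jasin 2014, Chen et al. 2016, Ao et al. 2026) and for continuous fares (Jiang et al. 2022), with constants that depend on the instance. Wang and Wang (2022) obtain bounded loss against the optimal pricing policy under a nondegeneracy condition. The policy of Section 5.1 is a Poisson counterpart of the Brownian bridge policy of Atar and Reiman (2012). The policy of Section 6 builds on the linear rate corrections of Jasin (2014) and Chen et al. (2016). Our bounds do not require planned sales rates to stay away from zero.

The proof of the main result borrows ideas from outside revenue management. Conditioning a process on its endpoint is Doob's transform. The entropy calculation parallels results on the value of side information to a logarithmic investor (Barron and Cover 1988, Amendinger et al. 1998). Control problems whose cost is exactly a relative entropy have soft-maximum solutions (Todorov 2009), and pricing with exponential demand is one of them. Our condition on revenue is relative smoothness with respect to entropy, in the sense of Bauschke et al. (2017).

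## 3. An Overview of the Demand and Overbooking Models

### 3.1 Demand and Revenue

The airline sells \(n\) products during \((0,T]\). At time \(t\) it chooses a vector of sales rates \(z\) from a compact set \(Z_t\subseteq\prod_j[0,\Lambda_j(t)]\) containing zero. It earns revenue at rate \(f_t(z)\), where \(f_t\) is continuous and \(f_t(0)=0\). The data are piecewise constant in time, with any finite number of pieces. The potential demand for product \(j\) is \(\mu_j=\int_0^T\Lambda_j(t)\,dt\).

For \(z\in\mathbb R^n_+\), let

\[
r_t(z)=\max\{f_t(z'):z'\in Z_t,\ z'\le z\},
\]

and let \(g_t(z)\) be a measurable choice of maximizer. Thus \(r_t(z)\) is the best revenue rate when sales may not run faster than \(z\). It is bounded and nondecreasing. Define

\[
h(z\,|\,x)=\sum_j\Big(z_j\log\frac{z_j}{x_j}-z_j+x_j\Big),\qquad h(z)=h(z\,|\,\mathbf 1),
\]

where a term with \(z_j=0\) equals \(x_j\).

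**Assumption 1** There is a constant \(K>0\) such that, for every \(t\), the function \(r_t\) is concave and \(r_t+Kh\) is convex on \(\mathbb R^n_+\).

The constant \(K\) has the units of a fare. It does not change when demand is scaled, that is, when \(r_t(z)\) is replaced by \(kr_t(z/k)\). The next proposition is proved in the Appendix, as are all the lemmas.

**Proposition 1** Assumption 1 holds if the products split into independent markets, each of which is, at each time, of one of the following types.

(i) One product, whose requests carry independent random fares \(F\ge0\) and are accepted or rejected, where \(P(F>v+w)\le e^{-w/K}P(F>v)\) for all \(v,w\ge0\).

(ii) One product priced dynamically, with demand rate \(\Lambda e^{-v/\beta}\) or \(\Lambda(1-v/\beta)^+\) at price \(v\), where \(\beta\le K\).

(iii) Several products priced dynamically under multinomial logit choice with utilities \(\alpha_j-v_j/\beta\), where \(\beta/\pi_0^2\le K\). Here \(\pi_0\) is the no-purchase probability at the unconstrained revenue-maximizing prices.

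### 3.2 Overbooking Costs

Let \(N\in\mathbb Z^n_+\) be the vector of sales at time \(T\). Let \(A=[a_{ij}]\) be a nonnegative \(m\times n\) matrix with columns \(A_j\), and set \(d=A\mu\). The expected overbooking cost is \(C(AN)\), where \(C\) is nondecreasing, takes values in \([0,\infty]\), and is finite at zero.

In the model of Karaesmen and van Ryzin, \(A\) is the incidence matrix of legs and products, and \(d_i\) is the potential demand on leg \(i\). Their main example is the economic model with binomial no-shows,

\[
C(u)=\sum_i C_i(u_i),\qquad C_i(u_i)=q_i\,E\big(\mathrm{Bin}(u_i,p_i)-c_i\big)^+. \tag{1}
\]

Here \(c_i\) is the physical capacity, \(p_i\) the show-up probability and \(q_i\) the cost of a denied boarding.

Taking \(A=I\) allows the cost to depend on the whole mix of bookings. This covers product-specific or correlated no-shows, passengers who miss all their legs together, and denied boarding decided by itinerary.

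### 3.3 An Example with a Fixed Fare

Some smoothness is necessary. Consider one product with fare 2, Poisson demand \(D\) of mean \(k\), and cost \(C(u)=u\). Accepting every request earns \(k\). Committing to \(u\) gives the two-stage objective

\[
2E\min(D,u)-u=k-E|D-u|,
\]

which falls short by at least a constant times \(\sqrt k\). Assumption 1 fails here because marginal revenue drops from 2 to 0 at a single sales rate.

From now on, Assumption 1 is in force.

## 4. The Joint Problem and the Two-Stage Approximation

### 4.1 Formulation

A *policy* \(\pi\) specifies predictable rates \(z_t\in Z_t\), and sales occur one at a time with these intensities. Policies may randomize. Write

\[
\mathrm{Rev}(\pi)=E\int_0^Tf_t(z_t)\,dt,\qquad J(\pi)=\mathrm{Rev}(\pi)-E\,C(AN).
\]

The joint problem and its two-stage approximation are

\[
\nu^{**}=\sup_\pi J(\pi),\qquad \nu=\sup_{u\in\mathbb Z^m_+}\{R(u)-C(u)\},
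\]

where \(R(u)=\sup\{\mathrm{Rev}(\pi):AN\le u\text{ a.s.}\}\). Since \(C\) is nondecreasing, \(\nu\le\nu^{**}\).

The deterministic revenue function is

\[
\bar R(u)=\max\Big\{\int_0^T r_t(x_t)\,dt:\ x_t\ge0,\ A\int_0^Tx_t\,dt\le u\Big\}. \tag{2}
\]

By concavity, we may take \(x\) constant on the same pieces as the data, so (2) is a finite concave program. Jensen's inequality gives \(\mathrm{Rev}(\pi)\le\bar R(E[AN])\) for every policy. In particular, \(R\le\bar R\).

### 4.2 Sales Plans

It is convenient to optimize over distributions of sales paths. Let \(P_x\) be the law of \(n\) independent Poisson processes with rates \(x_t\). A *plan* is a law \(Q\) of paths that is absolutely continuous with respect to \(P_{\mathbf 1}\) and has a finite expected number of points. We call a path \(M=(M(t))_{t\le T}\) drawn from a plan a *ledger*.

We use three standard facts (Jacod 1975, Brémaud 1981).

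- Every plan has an intensity \(z_t\) that is predictable from the history of the path. This means that \(E\int\phi\,dM_j=E\int\phi\,z_j\,dt\) for all nonnegative predictable \(\phi\).
- The law of a point process with bounded intensity and no simultaneous points is a plan.
- The likelihood ratio satisfies \(\log(dQ/dP_{\mathbf 1})=\sum_j\big[\int\log z_j\,dM_j-\int(z_j-1)\,dt\big]\), almost surely under \(Q\).

Taking expectations in the last formula, and using that \(z\log z\) is bounded below, gives the relative entropy

\[
D(Q\,\|\,P_x)=E_Q\int_0^Th(z_t\,|\,x)\,dt \tag{3}
\]

for every constant vector \(x>0\). Define the revenue of a plan by \(W(Q)=E_Q\int_0^Tr_t(z_t)\,dt\).

A plan may call for sales rates that the market cannot deliver. The airline then sells at the rates \(g_t(z_t)\) and adds dummy entries to its ledger at the rates \(z_t-g_t(z_t)\). A dummy entry earns nothing and corresponds to no passenger.

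**Lemma 1** (i) The law \(Q\) of the sales path under a policy \(\pi\) is a plan with bounded intensity, and \(\mathrm{Rev}(\pi)\le W(Q)\).

(ii) For every plan \(Q\) there is a policy with revenue \(W(Q)\) whose sales are a subset of a ledger with law \(Q\).

The next lemma is the key step. We write \(H\) for Shannon entropy with natural logarithms.

**Lemma 2** Let \(Q\) be a plan with bounded intensity. Let \(U\) be a function of the path with countably many values and finite entropy, and let \(Q_u=Q(\,\cdot\mid U=u)\). Then

\[
W(Q)\le\sum_uQ(U=u)\,W(Q_u)+K\,H(U).
\]

### 4.3 The Cost of Commitment

**Proposition 2** Let \(\pi\) be a policy. Let \(U\in\mathbb Z^m_+\) be a function of its sales path with \(U\ge AN\) and finite entropy. Then

\[
\mathrm{Rev}(\pi)\le E\,R(U)+K\,H(U).
\]

**Proof** Let \(Q\) be the law of the sales path. A ledger with law \(Q_u\) satisfies \(AM(T)\le u\), and so does any subset of it. Hence \(W(Q_u)\le R(u)\) by Lemma 1(ii). Now apply Lemma 1(i) and Lemma 2. ∎

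The geometric distribution has the largest entropy on \(\mathbb Z_+\) for a given mean. Hence every random variable \(X\) with values in \(\mathbb Z_+\) satisfies

\[
H(X)\le1+\log(1+EX). \tag{4}
\]

**Theorem 1** Suppose Assumption 1 holds, \(A\) has nonnegative integer entries, and \(C\) is nondecreasing. Then

\[
\nu\le\nu^{**}\le K\log\sum_{u\in\mathbb Z^m_+}e^{(R(u)-C(u))/K}, \tag{5}
\]

and

\[
\nu^{**}-\nu\le K\sum_{i=1}^m\big(1+\log(1+d_i)\big). \tag{6}
\]

**Proof** Take a policy with finite expected cost and set \(U=AN\). Since \(EU\le d\), subadditivity of entropy and (4) give \(H(U)\le\sum_i(1+\log(1+d_i))\). By Proposition 2,

\[
J(\pi)\le E[R(U)-C(U)]+K\,H(U).
\]

The expectation is at most \(\nu\), which proves (6). Gibbs' inequality states that \(E\,\phi(U)+H(U)\le\log\sum_ue^{\phi(u)}\). Applying it to \(\phi=(R-C)/K\) proves (5). ∎

The theorem accounts for both simplifications in the two-stage method: fixing \(u\) in advance, and charging the cost as if every leg sold out. The bound (6) does not involve the penalties, the no-show probabilities, the physical capacities or the number of products. Section 7.2 shows that it is tight up to a constant times \(K\) per leg.

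## 5. Analysis of Special Cases

### 5.1 Partitioned Allocations for an Arbitrary Overbooking Model

Let \(A=I\), so that \(C\) is any nondecreasing function of the bookings. Solve the static problem

\[
\max_{y\in\mathbb Z^n_+}\ \{\bar R(y)-C(y)\}. \tag{7}
\]

Raising \(y_j\) above \(\mu_j\) does not increase \(\bar R\), so we may choose an optimal \(y\) with \(y_j\le\lceil\mu_j\rceil\). Let \(x\) attain \(\bar R(y)\). Since \(r_t\) is nondecreasing, we may arrange that \(\int_0^Tx_t\,dt=y\).

The *partitioned policy* implements, as in Lemma 1(ii), the plan with rates

\[
z_j(t)=x_j(t)\,\frac{y_j-M_j(t-)}{\int_t^Tx_j(\tau)\,d\tau}, \tag{8}
\]

where \(0/0=0\). In words, each planned rate is multiplied by the ratio of the remaining allocation to the remaining planned sales.

**Lemma 3** The plan (8) has \(M(T)=y\) almost surely. Its revenue is at least \(\bar R(y)-K\sum_{j:y_j\ge1}(1+\tfrac12\log y_j)\).

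**Theorem 2** Under Assumption 1, for every nondecreasing cost \(C\) of the booking vector, the partitioned policy \(\pi\) satisfies

\[
\nu^{**}-J(\pi)\le K\sum_{j=1}^n\Big(2+\tfrac32\log(1+\mu_j)\Big).
\]

**Proof** Theorem 1 with \(A=I\), together with \(R\le\bar R\), gives

\[
\nu^{**}\le\bar R(y)-C(y)+K\sum_j(1+\log(1+\mu_j)).
\]

The policy sells at most \(y\), so its cost is at most \(C(y)\). Apply Lemma 3 and \(y_j\le1+\mu_j\). ∎

The usual proof that a deterministic program bounds \(\nu^{**}\) applies Jensen's inequality to the cost, and so needs convexity. Theorem 1 replaces that step. The static problem (7) may still be hard to solve for a complicated \(C\). Once it is solved, sales can be managed with no further reference to the overbooking model.

### 5.2 Separable Costs

When the cost is a sum over legs, the airline only needs to commit to the approximate cost on each leg.

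**Proposition 3** Let \(A\) have integer entries and \(C(u)=\sum_iC_i(u_i)\), where each \(C_i\) is finite, nonnegative, nondecreasing and unbounded. For a policy \(\pi\) with finite expected cost, put \(Y=AN\) and \(G_i=\lfloor C_i(Y_i)/K\rfloor\). Then

\[
J(\pi)-\nu\le K\sum_i\big(1+H(G_i)\big)\le K\sum_i\Big(2+\log\Big(1+\frac{E\,C_i(Y_i)}K\Big)\Big).
\]

**Proof** Let \(U_i\) be the largest integer \(v\) with \(\lfloor C_i(v)/K\rfloor=G_i\). Then \(U\ge Y\), \(C(U)\le C(Y)+Km\) and \(H(U)\le\sum_iH(G_i)\). Apply Proposition 2 and (4). ∎

Thus the advantage of a joint policy over the two-stage method is at most logarithmic in that policy's own overbooking costs.

### 5.3 Other Deferred Decisions

Suppose that after sales close the airline may choose one of \(\ell\) options, such as aircraft assignments or cabin configurations. Option \(o\) has a nondecreasing cost \(C^o(N)\).

**Proposition 4** Choosing the best option at time zero, rather than at time \(T\), loses at most \(K\log\ell\).

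**Proof** Take any policy, and apply Lemma 2 with \(U\) the option of least cost at time \(T\). The net revenue of the policy is at most

\[
\sum_oQ(U=o)\big[W(Q_o)-E_{Q_o}C^o\big]+K\log\ell .
\]

By Lemma 1(ii), each bracket is at most the optimal value when option \(o\) is fixed in advance. ∎

## 6. A Computational Policy Based on Leg-Level Feedback

A large network has far more products than legs, and most products sell rarely. We now give a policy whose bound does not involve \(n\).

In this section the entries of \(A\) lie in \([0,1]\), and each column has at most \(L\ge1\) nonzero entries. The cost is defined on \(\mathbb R^m_+\) and satisfies

\[
|C(u)-C(u')|\le q\,\|u-u'\|_1. \tag{9}
\]

The economic model (1), interpolated linearly, is convex and satisfies (9). The deterministic program of Karaesmen and van Ryzin becomes

\[
\bar\nu=\max_{x\ge0}\Big\{\int_0^Tr_t(x_t)\,dt-C\Big(A\int_0^Tx_t\,dt\Big)\Big\}. \tag{10}
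\]

The *feedback policy* is defined as follows.

**Step 0** Find a piecewise constant solution of (10) with \(x_t\le\Lambda(t)\). Compute the planned loads \(b=A\int_0^Tx_t\,dt\) and set \(s=24L\log(2+\max_ib_i)\).

**Step 1** Form the matrices \(\Gamma_t=A\,\mathrm{diag}(x_t)A^\top\) and \(V_t=sI+\int_t^T\Gamma_\tau\,d\tau\).

**Step 2** Keep a ledger \(M\) with rates

\[
z_j(t)=x_j(t)\big(1-[A_j\cdot\theta_{t-}]\big),\qquad \theta_t=\int_0^tV_\tau^{-1}A\,\big(dM(\tau)-z_\tau\,d\tau\big),
\]

where \([w]\) denotes \(w\) clipped to \([-\frac12,\frac12]\).

**Step 3** Sell at the rates \(g_t(z_t)\), and fill the rest of the ledger with dummy entries.

The vector \(\theta\) plays the role of a correction to the bid prices. Let

\[
\delta=1+6\sqrt{L\log(2+\max_ib_i)}.
\]

**Lemma 4** The ledger satisfies \(E\int_0^Th(z_t\,|\,x_t)\,dt\le\sum_i\log(1+b_i)\), and \(E|(AM(T))_i-b_i|\le\delta\) for every \(i\).

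**Lemma 5** For any random rates \(z'\) with \(0\le z'_t\le\frac32x_t\),

\[
E\int_0^T r_t(z'_t)\,dt\ge\int_0^T r_t(x_t)\,dt-K\,E\int_0^T h(z'_t\,|\,x_t)\,dt-q\,\Big\|A\,E\int_0^T z'_t\,dt-b\Big\|_1 .
\]

**Theorem 3** Suppose Assumption 1 and the conditions of this section hold.

(i) The feedback policy earns at least \(\bar\nu-K\sum_i\log(1+b_i)-2qm\delta\).

(ii) If \(A\) has entries in \(\{0,1\}\), the virtual capacities \(u_i=\lceil b_i\rceil\) satisfy

\[
R(u)-C(u)\ge\bar\nu-K\sum_i\log(1+b_i)-\big(2K+(L+2)q\big)m\delta .
\]

(iii) If \(C\) is convex, then \(\nu^{**}\le\bar\nu\), so (i) and (ii) bound the loss against the optimal joint policy.

**Proof** (i) Apply Lemma 5 with \(z'=z\), noting that \(E\int z_t\,dt=EM(T)\). By Lemma 4, the revenue is at least \(\int r_t(x_t)\,dt-K\sum_i\log(1+b_i)-qm\delta\). The expected cost is at most \(E\,C(AM(T))\le C(b)+qm\delta\).

(ii) Keep the same ledger, but *count* an entry only if it fits within \(u\) together with the entries already counted. Call a product *closed* if an entry for it would not fit. Let \(z'_j=0\) while \(j\) is closed and \(z'_j=z_j\) otherwise. Sell at the rates \(g_t(z'_t)\), with dummy entries making up the difference from \(z_t\). Every sale is a counted entry, so \(AN\le u\).

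Let \(B\) be the number of uncounted entries. Each of them uses a leg whose counted load has reached \(u_i\). On such a leg, exactly \((AM(T))_i-u_i\) entries are uncounted. Hence

\[
EB\le\sum_iE\big((AM(T))_i-u_i\big)^+\le m\delta .
\]

A closed product contributes \(x_j\le2z_j\) to \(h(z'\,|\,x)\). Therefore

\[
E\int h(z'_t\,|\,x_t)\,dt\le\sum_i\log(1+b_i)+2EB,\qquad \Big\|A\,E\int z'_t\,dt-b\Big\|_1\le m\delta+L\,EB .
\]

Apply Lemma 5 and \(C(u)\le C(b)+qm\).

(iii) Jensen's inequality gives \(J(\pi)\le\bar R(E[AN])-C(E[AN])\le\bar\nu\) for every policy. ∎

Product-specific no-shows can also be handled at the leg level, by giving each leg two virtual capacities. One limits the mean number of passengers who show up, and the other limits its variance.

Let \(A\) be the incidence matrix. Suppose each booking of product \(j\) shows up for its whole itinerary with probability \(p_j\), independently of other bookings. Leg \(i\) pays \(q_i\le q\) for each passenger above \(c_i\). Let \(\hat A\) have the \(2m\) rows \((a_{ij}p_j)_j\) and \((a_{ij}p_j(1-p_j))_j\). With \(\xi\) standard normal, define

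\[
\hat C(\alpha,v)=\sum_iq_i\,E\big(\alpha_i+\sqrt{1+v_i}\,\xi-c_i\big)^+ .
\]

**Proposition 5** In this model, measure losses with the true cost and against the optimal joint policy. The two-stage method applied to \((\hat A,\hat C)\) loses at most

\[
6qm+2K\sum_i\big(1+\log(2+d_i)\big).
\]

The feedback policy applied to \((\hat A,\hat C)\) loses at most an absolute constant times \(m\big(K\log(2+\bar d)+q\sqrt{L\log(2+\bar d)}\big)\), where \(\bar d=\max_id_i\).

**Proof** Consider a sum of independent centered variables \(X_l\) with total variance \(v>0\). Its Wasserstein-1 distance from the centered normal law of variance \(v\) is at most \(\sum_lE|X_l|^3/v\) (Goldstein 2010). This is at most 1 when all \(|X_l|\le1\), and the distance is zero when \(v=0\). Raising the variance to \(1+v\) adds at most 1. So the true cost differs from \(\hat C(\hat AN)\) by at most \(2qm\).

The function \(\hat C\) is nondecreasing and satisfies (9). Let \(\hat\nu\) be the two-stage value for \((\hat A,\hat C)\). Proposition 2 with \(U=\lceil\hat AN\rceil\), together with (4), gives

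\[
\nu^{**}\le\hat\nu+4qm+2K\sum_i(1+\log(2+d_i)).
\]

The two-stage method earns at least \(\hat\nu-2qm\), which proves the first claim. The value of (10) for \((\hat A,\hat C)\) is at least \(\hat\nu\). The second claim therefore follows from Theorem 3(i), with \(2m\) rows and at most \(2L\) nonzero entries per column. ∎

For \(\hat C\), the program (10) need not be concave.

## 7. Asymptotic Analysis and Examples

### 7.1 The Economic Overbooking Model

Let \(A\) be the incidence matrix and let the cost be (1), with \(0<p_i<1\) and positive integer capacities. In the \(k\)th problem, the revenue rate is \(kr_t(z/k)\) and the capacities are \(kc_i\). We add a subscript \(k\) to \(\nu\), \(\nu^{**}\), \(\bar\nu\) and \(\bar R\).

Put \(u^0_i=c_i/p_i\), and let \(\lambda\ge0\) be a supergradient of \(\bar R_1\) at \(u^0\). Thus \(\lambda\) is a vector of deterministic bid prices. We assume

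\[
\lambda_i<q_ip_i\quad\text{for every }i. \tag{11}
\]

This says that the expected penalty for one more booking on a full leg exceeds its bid price.

**Lemma 6** Fix a leg \(i\). For each \(k\), let \(Y\) be a random variable with values in \(\mathbb Z_+\) such that \(EY\le ku_i^0+O(\sqrt k)\) and \(E\,C_i(Y)-C_i(EY)=O(\log k)\). Then

\[
E\,\big|C_i(Y)-C_i(\lfloor EY\rfloor)\big|=O(k^{1/4}\log k).
\]

**Theorem 4** Under Assumption 1 and (11), for every fixed network,

\[
\nu_k^{**}-\nu_k\le Km\big(\tfrac14\log k+\log\log k\big)+O(1).
\]

For every \(m\) and \(K\), there is an instance satisfying these assumptions with

\[
\nu_k^{**}-\nu_k\ge\tfrac14Km\log k-O(1).
\]

**Proof** We prove the upper bound here and the lower bound in Example 2. Take a policy with \(J(\pi)\ge\nu_k^{**}-1\), and put \(Y=AN\) and \(y=EY\). Theorem 3(i) gives

\[
\bar\nu_k-O(\log k)\le J(\pi)\le\bar R_k(y)-E\,C(Y). \tag{12}
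\]

Since \(\bar R_k(y)-C(y)\le\bar\nu_k\), the nonnegative terms \(E\,C_i(Y_i)-C_i(y_i)\) have sum \(O(\log k)\).

Next, we have

\[
\bar\nu_k\ge\bar R_k(ku^0)-C(ku^0)=\bar R_k(ku^0)-O(\sqrt k).
\]

We also have \(\bar R_k(y)\le\bar R_k(ku^0)+\lambda\cdot(y-ku^0)\), and Jensen's inequality gives \(E\,C_i(Y_i)\ge q_ip_i(y_i-ku_i^0)^+\). Substituting these three bounds into (12) yields

\[
\sum_i(q_ip_i-\lambda_i)(y_i-ku_i^0)^+=O(\sqrt k).
\]

So Lemma 6 applies to each \(Y_i\). The variable \(G_i\) of Proposition 3 therefore has mean distance \(O(k^{1/4}\log k)\) from a deterministic integer. Apply (4) to this distance and add \(\log2\) for its sign. This gives \(H(G_i)\le\frac14\log k+\log\log k+O(1)\), and Proposition 3 completes the proof. ∎

### 7.2 Examples with Exponential Demand

Take one leg, one product and \(T=1\). The demand rate at price \(v\) is \(ae^{1-v/K}\), so \(d=ea\) and

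\[
f(z)=Kz\log(ea/z)=K\big(a-h(z\,|\,a)\big).
\]

Moreover, \(r(z)\ge K(a-h(z\,|\,a))\) for all \(z\ge0\). By (3) and the concavity of \(f\), a policy whose sales have law \(Q\) earns at most \(K(a-D(Q\|P_a))\). Every plan \(Q\) earns at least that amount.

Among laws with at most \(u\) sales, the relative entropy is minimized by conditioning \(P_a\) on that event. This recovers the formula of Gallego and van Ryzin (1994),

\[
R(u)=K\log S(u),\qquad S(u)=\sum_{l\le u}\frac{a^l}{l!}. \tag{13}
\]

The plan whose density with respect to \(P_a\) is proportional to \(e^{-C(M(1))/K}\) gives

\[
\nu^{**}\ge K\log\sum_{l\ge0}\omega_l,\qquad \omega_l=\frac{a^l}{l!}\,e^{-C(l)/K}. \tag{14}
\]

Both formulas add over independent legs, so the gaps below are multiplied by \(m\) on \(m\) disjoint copies.

**Example 1.** Let \(a\ge2\). Set \(C(l)=K\log(a^l/l!)\) for \(l\le a/2\) and \(C(l)=\infty\) otherwise. This cost is nondecreasing. By (14), \(\nu^{**}\ge K\log(a/2)\). For \(u\le a/2\) we have \(S(u)\le2a^u/u!\), so \(\nu\le K\log2\). The gap is at least \(K\log(d/(4e))\), which matches (6) up to an additive constant times \(K\).

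**Example 2.** Use the economic model with capacity \(kc\), with \(qp\ge K\) and \(a=2kc/p\). The bid price is \(K\log2\), so (11) holds. The marginal cost is

\[
\sigma(l)=C(l+1)-C(l)=qp\,P(\mathrm{Bin}(l,p)\ge kc).
\]

Take \(k\) large. For \(u\ge\lfloor3a/4\rfloor\), we have \(S(u+1)/S(u)\le1+a/(u+1)\le7/3\), while \(\sigma(u)/K\ge1-o(1)>\log(7/3)\). Hence every optimal virtual capacity satisfies \(u\le3a/4\). In this range \(S(u)\le4a^u/u!\), so

\[
\nu_k\le K\log\big(4\max_l\omega_l\big).
\]

The increments \(\log(\omega_{l+1}/\omega_l)=\log(a/(l+1))-\sigma(l)/K\) are decreasing in \(l\) and positive for \(l\le a/4\). So a maximizer \(l^*\) of \(\omega_l\) exceeds \(a/4\). The local central limit theorem gives \(\sigma(l+1)-\sigma(l)=O(k^{-1/2})\) uniformly in \(l\). For \(l\ge l^*-1\), consecutive increments therefore differ by \(O(k^{-1/2})\).

The increments change sign at \(l^*\). It follows that \(\log\omega_l\ge\log\omega_{l^*}-O(1)\) for \(l^*\le l\le l^*+k^{1/4}\). By (14),

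\[
\nu_k^{**}-\nu_k\ge\tfrac14K\log k-O(1),
\]

which completes the proof of Theorem 4.

The loss in this example comes from commitment, not from charging for unsold virtual seats. Under the optimal second-stage policy, sales are Poisson conditioned to be at most \(u\le3a/4\), so \(E(u-N)\le3\). Charging the realized cost in place of \(C(u)\) changes the value by only \(O(1)\).

## 8. Conclusion

With smooth Poisson demand and no-shows at the end of the reservation period, an airline loses little by fixing its virtual capacities in advance. The loss is at most \(K\) times the entropy of the quantities it commits to. This makes it logarithmic per leg for any nondecreasing cost of the leg loads, and for the binomial model under (11) the worst-case coefficient is exactly \(K/4\). The result supports the modular design proposed by Karaesmen and van Ryzin, since either model can be refined separately within these assumptions.

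The argument needs the uncertainty during the reservation period to be something the airline can steer. Fixed fares limit that ability, as Section 3.3 shows. Cancellations observed before departure and random shifts in the level of demand cannot be steered at all, and our theorems do not cover them. It would be useful to know how often virtual capacities must be revised in those settings.

## Appendix

**Proof of Proposition 1.** Revenue rates add over independent markets, so it suffices to treat one market. For one product, \(r(z)=\int_0^z\varphi(y)\,dy\) with \(\varphi\) nonnegative and nonincreasing. We need \(\varphi(y)+K\log y\) to be nondecreasing.

(i) Accepting the highest fares gives \(\varphi(y)=\inf\{v\ge0:\Lambda P(F>v)\le y\}\). For \(y'<y\), the hypothesis implies \(\Lambda P\big(F>\varphi(y)+K\log(y/y')\big)\le y'\). Hence \(\varphi(y')\le\varphi(y)+K\log(y/y')\).

(ii) Here \(\varphi(y)\) equals \(\beta(\log(\Lambda/y)-1)^+\) or \(\beta(1-2y/\Lambda)^+\). Both are continuous and piecewise smooth, with \(y|\varphi'(y)|\le\beta\).

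(iii) Write \(y=\sum_jz_j\) and \(\psi(y)=y\log(\Lambda-y)\). The revenue rate is the concave function

\[
f(z)=\beta\sum_jz_j(\alpha_j-\log z_j)+\beta\psi(y).
\]

At its maximum, the total rate \(y^*\) solves \(y^*=\sum_je^{\alpha_j-1+\psi'(y^*)}\). Define \(\tilde\psi\) by replacing \(\psi\) with its tangent line to the right of \(y^*\), and let \(\tilde f\) be the corresponding concave function on \(\mathbb R^n_+\).

A maximizer \(z'\) of \(f\) over a box \([0,z]\), with total \(y'\), satisfies \(z_j'\le e^{\alpha_j-1+\psi'(y')}\). These conditions imply nonnegative prices. They also imply \(y'\le y^*\), since \(\psi'\) is nonincreasing. The same argument applies to \(\tilde f\). So \(r\) is concave, and

\[
r(z)=\max_{\rho\in[0,1]^n}\tilde f(\rho\circ z),
\]

where \(\circ\) is the componentwise product.

We have \(y|\tilde\psi''(y)|\le\Lambda^2/(\Lambda-y^*)^2-1=\pi_0^{-2}-1\). The Cauchy–Schwarz inequality \((\sum_jw_j)^2\le y\sum_jw_j^2/z_j\) then shows that \(\tilde f+Kh\) is convex when \(K\ge\beta/\pi_0^2\). For fixed \(\rho\), the function \(h(z)-h(\rho\circ z)\) equals \(\sum_j(1-\rho_j)z_j\log z_j\) plus a linear term, and so is convex. Thus \(r+Kh\) is a maximum of convex functions. ∎

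**Proof of Lemma 1.** (i) With respect to the sales history alone, the intensity \(\hat z_t\) is the conditional expectation of \(z_t\) given the sales before \(t\). It is bounded. Since \(f_t\le r_t\) on \(Z_t\) and \(r_t\) is concave, \(Ef_t(z_t)\le Er_t(\hat z_t)\) for almost every \(t\).

(ii) Take a ledger with law \(Q\) and intensity \(z\). Using independent randomization, mark an entry for product \(j\) at time \(t\) as a sale with probability \(g_{t,j}(z_t)/z_j(t)\). With respect to the history of the ledger and its marks, sales have intensity \(g_t(z_t)\in Z_t\). This is a policy, and its revenue rate is \(f_t(g_t(z_t))=r_t(z_t)\). ∎

**Proof of Lemma 2.** Write \(\kappa_u=Q(U=u)\), and discard values with \(\kappa_u=0\). Each \(Q_u\) is a plan, with

\[
\frac{dQ_u}{dP_{\mathbf 1}}=\frac{1\{U=u\}}{\kappa_u}\,\frac{dQ}{dP_{\mathbf 1}}.
\]

Taking logarithms and expectations gives

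\[
\sum_u\kappa_uD(Q_u\|P_{\mathbf 1})=D(Q\|P_{\mathbf 1})+H(U). \tag{15}
\]

The term \(D(Q\|P_{\mathbf 1})\) is finite by (3), because \(Q\) has bounded intensity.

Let \(z\) and \(z^u\) be the intensities of \(Q\) and \(Q_u\). For every nonnegative predictable \(\phi\),

\[
E_Q\int\phi\,z_j\,dt=E_Q\int\phi\,dM_j=\sum_u\kappa_uE_{Q_u}\int\phi\,z_j^u\,dt=E_Q\int\phi\,z_j^U\,dt .
\]

So, under \(Q\times dt\), the process \(z\) is the conditional expectation of \(z^U\) given the predictable \(\sigma\)-field. Apply conditional Jensen's inequality to the convex functions \(r_t+Kh\), integrate, and use (3). This gives

\[
W(Q)+KD(Q\|P_{\mathbf 1})\le\sum_u\kappa_u\big[W(Q_u)+KD(Q_u\|P_{\mathbf 1})\big].
\]

Substituting (15) completes the proof. ∎

**Proof of Lemma 3.** Let \(Q\) be \(P_x\) conditioned on \(M(T)=y\). Under \(Q\), the entries for product \(j\) are \(y_j\) independent times with density \(x_j(t)/y_j\). Their intensity is (8), and \(E_Qz_t=x_t\).

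Because the mean rates equal \(x\), the likelihood formula gives \(E_Q\log(dP_x/dP_{\mathbf 1})=\int h(x_t)\,dt\). Hence

\[
D(Q\|P_{\mathbf 1})=\int h(x_t)\,dt-\log P_x(M(T)=y).
\]

Jensen's inequality for \(r_t+Kh\), together with (3), now gives

\[
W(Q)\ge\int r_t(x_t)\,dt+K\log P_x(M(T)=y).
\]

For \(l\ge1\), Stirling's bound \(l!\le e\,l^{l+1/2}e^{-l}\) shows that a Poisson variable with mean \(l\) equals \(l\) with probability at least \(1/(e\sqrt l)\). ∎

**Proof of Lemma 4.** The process \(\theta\) is a martingale. Since \(z\le\frac32x\) and \(\frac d{dt}V_t^{-1}=V_t^{-1}\Gamma_tV_t^{-1}\), its predictable covariation satisfies

\[
\langle\theta\rangle_t\preceq\tfrac32\int_0^tV_\tau^{-1}\Gamma_\tau V_\tau^{-1}\,d\tau\preceq\tfrac32V_t^{-1}\preceq\tfrac3{2s}I. \tag{16}
\]

Put \(w_j=A_j\cdot\theta\). For \(|w|\le\frac12\), the power series gives \((1-w)\log(1-w)+w\le\frac23w^2\). Therefore

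\[
E\int h(z_t\,|\,x_t)\,dt\le\tfrac23E\int\theta_t^\top\Gamma_t\theta_t\,dt\le\int\mathrm{tr}(\Gamma_tV_t^{-1})\,dt=\log\det(V_0/s).
\]

The \(i\)th diagonal entry of \(V_0/s\) is at most \(1+b_i/s\le1+b_i\). Hadamard's inequality proves the first claim.

Integration by parts gives \(d(V_t\theta_t)=A(dM-z_t\,dt)-\Gamma_t\theta_t\,dt\). Since \(\Gamma_t\theta_t=\sum_jA_jx_jw_j\) and \(V_T=sI\), we obtain

\[
AM(T)-b=s\theta_T+\int_0^T\sum_jA_jx_j(t)\big(w_j(t)-[w_j(t)]\big)\,dt. \tag{17}
\]

By (16), each component of \(s\theta_T\) has expected absolute value at most \(\sqrt{3s/2}=\delta-1\).

The martingale \(w_j\) has jumps of size at most \(L/s\) and predictable variation at most \(3L/(2s)\). Put \(\eta=s/(6L)\). The exponential supermartingale, with the inequality \(e^v-1-v\le v^2\) for \(|v|\le1\), gives

\[
Ee^{\pm\eta w_j(t)}\le e^{3L\eta^2/(2s)}=e^{s/(24L)}.
\]

Using \(v^+\le e^{\eta v}/\eta\) and \(\eta\ge2\), we get

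\[
E\big(|w_j(t)|-\tfrac12\big)^+\le\tfrac2\eta\,e^{-s/(24L)}\le\frac1{2+\max_ib_i}.
\]

Since \(\int\sum_ja_{ij}x_j\,dt=b_i\), the \(i\)th component of the integral in (17) has expected absolute value at most 1. ∎

**Proof of Lemma 5.** Let \(\zeta_t=Ez'_t-x_t\), so that \(|\zeta_t|\le x_t\) componentwise. For \(0<\epsilon<1\),

\[
x_t=\frac{\epsilon\,Ez'_t+(x_t-\epsilon\zeta_t)}{1+\epsilon}.
\]

The function \(r_t+Kh(\,\cdot\,|\,x_t)\) is convex on the nonnegative vectors whose support lies in that of \(x_t\). Also \(h(x_t-\epsilon\zeta_t\,|\,x_t)=O(\epsilon^2)\), uniformly in \(t\). Jensen's inequality therefore gives

\[
\epsilon\big(r_t(x_t)-Er_t(z'_t)-K\,Eh(z'_t\,|\,x_t)\big)\le r_t(x_t-\epsilon\zeta_t)-r_t(x_t)+O(\epsilon^2).
\]

By (9) and the optimality of \(x\) in (10),

\[
\int\big(r_t(x_t-\epsilon\zeta_t)-r_t(x_t)\big)\,dt\le\epsilon q\,\Big\|A\int\zeta_t\,dt\Big\|_1 .
\]

Integrate the first inequality, divide by \(\epsilon\), and let \(\epsilon\) tend to zero. ∎

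**Proof of Lemma 6.** Drop the index \(i\), and extend \(C\) by zero to negative arguments. The slope of \(C\) on \([v,v+1]\) is \(\sigma(v)=qp\,P(X\le v)\), where \(X\) is the number of Bernoulli(\(p\)) trials needed for \(kc\) successes.

Choose an integer \(\bar v=ku^0+O(\sqrt k)\) with \(\bar v\ge EY+\sqrt k\). By the local central limit theorem, there is a constant \(\gamma>0\) with \(P(X=\bar v)\ge\gamma/\sqrt k\) for large \(k\). The negative binomial distribution function is log-concave, so the ratio \(P(X\le v-1)/P(X\le v)\) is nondecreasing where it is defined. Hence

\[
\sigma(v-1)\le e^{-\gamma/\sqrt k}\,\sigma(v)\qquad\text{for all integers }v\le\bar v. \tag{18}
\]

Let \(v_0=\lfloor EY\rfloor\), \(\sigma_0=\sigma(v_0)\) and \(\Delta(v)=C(v)-C(v_0)-\sigma_0(v-v_0)\). The function \(\Delta\) is convex and nonnegative, and it vanishes on \([v_0,v_0+1]\). Thus

\[
E\Delta(Y)=E\,C(Y)-C(EY)=O(\log k).
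\]

Put \(l=\lceil k^{1/4}\rceil\). For large \(k\) and \(1\le j\le l\), inequality (18) shows that both \(\sigma(v_0+j)-\sigma_0\) and \(\sigma_0-\sigma(v_0-j)\) are at least \(\sigma_0\gamma j/(2\sqrt k)\). Summing over \(j\) gives \(\Delta(v_0\pm(l+1))\ge\gamma\sigma_0/4\). By convexity,

\[
\sigma_0|v-v_0|\le(l+1)\big(\sigma_0+4\Delta(v)/\gamma\big)\qquad\text{for all }v .
\]

Since \(\sigma_0\le qp\), we conclude that

\[
E|C(Y)-C(v_0)|\le E\Delta(Y)+\sigma_0E|Y-v_0|=O(k^{1/4}\log k).\qquad∎
\]
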